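# Multiplicative chaos and extreme free energies along bond interpolations in the critical Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free energy of the Sherrington–Kirkpatrick model (Gaussian bonds, zero field, critical temperature) as a random function on a fixed, regular $d$-dimensional family of interpolating Hamiltonians. For $\gamma<2$ and $\gamma^2<2d$, the normalised $\gamma$-th power of the partition function converges in law to Gaussian multiplicative chaos. We also find the largest and smallest free energies in the family to leading order. They lie symmetrically about the typical value if $d\le2$, but not if $d>2$.

## 1. Introduction

Random fields with logarithmic correlations have an extreme value theory of their own. Their exponentials define the random measures known as Gaussian multiplicative chaos [1], they undergo a freezing transition [2], and on the circle some of their laws are known exactly [3, 4]. Characteristic polynomials of random matrices are a well-known source of examples [5, 6, 7]. Here we find such a field in the space of bonds of the Sherrington–Kirkpatrick model [8].

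Aspelmeier [9] joined two independent samples by the path of bonds $\sqrt{1-\lambda}\,J+\sqrt\lambda\,J'$, every point of which is again an ordinary sample. From it he derived exact formulas for the free energy variance in terms of bond chaos; see also Chatterjee [10]. Combined with a replica calculation, they give the variance $L+O(1)$ at the critical temperature, where
$$L=\tfrac16\log N .$$
After progress in [11, 12, 13], Du and Huang [14] proved this, together with a central limit theorem and the overlap scale $N^{-1/3}$. A second proof of the variance formula [15], the overlap distribution [16] and the fluctuations in the critical window [17] have followed. These results describe a single sample, and pairs of correlated samples enter through disorder-averaged overlaps [12, 14, 18].

We ask what the free energy looks like along the whole interpolation, and in particular how far it strays from its typical value. As far as we know, this has not been studied. We answer the question at the critical temperature, for Gaussian bonds and zero field, on any fixed family of samples that is regular of dimension $d$ in the sense of Sec. 3.1. Aspelmeier's path has $d=1$.

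For $\gamma<2$ and $\gamma^2<2d$, the density $Z^\gamma/EZ^\gamma$ converges to multiplicative chaos. Measured from the typical value, the minimum of $\log Z$ over the family is asymptotically $-\sqrt{2d}\,L$, as for a Gaussian field. The maximum is $\sqrt{2d}\,L$ if $d\le2$, but takes the larger value $(1+d/2)L$ if $d>2$. Above two dimensions the covariance therefore predicts the wrong answer.

The main step is to show that bond chaos at the critical point holds sample by sample, outside events rarer than any power of $N$. Interpolation then gives joint moments of any fixed number of partition functions. For the first step we combine Talagrand's cavity method [19] with a recursive moment estimate of the kind used for random matrices [20]. The passage from joint moments to multiplicative chaos follows Berestycki [21] and Lambert, Ostrovsky and Simm [6].

Sec. 2 collects the results we quote and some first bounds. Sec. 3 states the theorems and derives the joint moments. The theorems are proved in Sec. 4, and Sec. 5 concludes. The cavity computations are in the Appendix.

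## 2. Known results and first bounds

A *system of variance* $t\in[0,1]$ has Hamiltonian and normalised partition function
$$\mathcal H(s)=-\frac1{\sqrt{2N}}\sum_{i,j=1}^NJ_{ij}s_is_j,\qquad Z_t=2^{-N}\sum_{s\in\{\pm1\}^N}e^{-\mathcal H(s)-Nt/4},\tag{1}$$
where the $J_{ij}$ are independent centred Gaussians of variance $t$. Thus $t=\beta^2$ and $EZ_t=1$. If the bonds are Brownian motions in $t$, then $Z_t$ is a martingale [22]. For a *critical* system, $t=1$, we write $Z$ and put
$$X=\log Z+L/2 .$$

Several systems have *covariance* $\kappa$ if the vectors $(J^a_{ij})_a$ are independent centred Gaussians with covariance matrix $(\kappa_{ab})$, where $\kappa_{aa}\le1$. Their partition functions are $Z_a$. Identical systems are allowed. Brackets denote the thermal average over independent replicas. The overlap $N^{-1}\sum_is_is_i'$ is written $q$ for two replicas of one system, and $q_{ab}$ for replicas of systems $a$ and $b$.

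We use two results from the literature.

**(I)** [14, Theorems 1.3(b) and 1.5(a)]. For a critical system, $X/\sqrt L$ converges in law to a standard Gaussian, and $E\langle e^{cN^{1/3}|q|}\rangle\le2$ for some $c>0$.

**(II)** (Ehrhard's inequality [23].) If $Y$ is a convex function of a Gaussian vector, then $y\mapsto\Phi^{-1}(P(Y\le y))$ is concave, where $\Phi$ is the standard normal distribution function. This passes to increasing limits of such variables. Our uses of (II) are in the spirit of [24, 15].

Throughout, $N$ is large, and $C,c$ are positive constants that may change. We write $Y\prec y$ if
$$(E\langle|Y|^p\rangle)^{1/p}\le C_{p,\varepsilon}N^\varepsilon y\qquad\text{for all }p\ge1,\ \varepsilon>0,$$
uniformly in the variances and covariances. The notation also applies to deterministic $Y$.

Such bounds survive reweighting. Let $\Pi\ge0$ be a function of the bonds with $\|\Pi\|_p\le N^CE\Pi$ for some fixed $p>1$. Then
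$$Y\prec y\quad\Longrightarrow\quad E[\Pi\langle|Y|\rangle]\prec y\,E\Pi.\tag{2}$$
Indeed, interpolation of norms gives $\|\Pi\|_{p'}\le N^\varepsilon E\Pi$ for $p'>1$ close to $1$, and Hölder's inequality applies.

**Lemma 1.**

(a) $EZ_t^2\le N+1$. For every $\gamma\le2$ there is $C$ with $N^{-C}\le EZ_t^\gamma\le N^C$ for all $t\le 1$.

(b) $q\prec N^{-1/3}$ for all $t\le1$.

(c) If $\kappa_{ab}<1$, then $q_{ab}\prec(N(1-\kappa_{ab}))^{-1/2}$.

*Proof.* Let $E_0$ denote the average over two uniform configurations. Their overlap takes $N+1$ values, and the value $q$ has probability at most $e^{-Nq^2/2}$. Gaussian integration therefore gives
$$E\,Z_aZ_b\big\langle e^{N(1-\kappa_{ab})q_{ab}^2/2}\big\rangle=E_0\,e^{Nq^2/2}\le N+1.\tag{3}$$

(a) Eq. (3) bounds the moments with $0\le\gamma\le2$. Let $\psi(y)=\Phi^{-1}(P(\log Z\le y))$. By (I), $\psi(-\log N)\le0$. By Markov's inequality, $\psi(\log N)\ge\sqrt{\log N}$. Concavity gives
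$$P(\log Z\le-\log N-y)\le e^{-y^2/(8\log N)},\qquad y\ge0 .$$
Hence every negative moment of $Z$ is polynomially bounded. By the martingale property the same holds for $Z_t$. The lower bounds follow from Jensen's inequality for $\gamma<0$, and from $EZ_t^\gamma\,EZ_t^{-\gamma}\ge1$ for $\gamma\ge0$.

(b) For an integer $p$, the tensor $V_t=Z_t\langle(s/\sqrt N)^{\otimes2p}\rangle_t$ is a martingale. Since $|V|^2/Z$ is jointly convex, $Z_t\langle q^{2p}\rangle_t=|V_t|^2/Z_t$ is a submartingale. Two applications of Cauchy–Schwarz, followed by (a) and (I), give
$$E\langle|q|^p\rangle_t\le(EZ_t^{-1})^{1/2}(EZ^2)^{1/4}\big(E\langle q^{4p}\rangle_{t=1}\big)^{1/4}\le C_pN^{C-p/3}.$$
Here $C$ does not depend on $p$, which proves (b).

(c) By Cauchy–Schwarz, (3) and (a), $E\langle e^{N(1-\kappa_{ab})q_{ab}^2/4}\rangle\le N^C$. ∎

In particular, (2) applies to $\Pi=Z_t^\gamma$ for every $\gamma<2$.

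## 3. Interpolating Hamiltonians

### 3.1 Families of samples and main results

Let $U$ be a compact subset of the unit sphere of a real Hilbert space. We assume that it carries a probability measure $\sigma$ such that, for some $d>0$,
$$C^{-1}\rho^d\le\sigma\{v:|v-u|\le\rho\}\le C\rho^d\qquad(u\in U,\ 0<\rho\le1).\tag{4}$$
Neither $U$ nor $\sigma$ depends on $N$. Let the $J_{ij}(u)$ be independent continuous centred Gaussian processes with $EJ_{ij}(u)J_{ij}(v)=u\cdot v$. Each $u$ defines a critical system, and hence $Z(u)$ and $X(u)$.

The path of [9] is a quarter circle, with $d=1$. Interpolating between $d+1$ independent samples gives the sphere $S^d$. Bonds that evolve as stationary Ornstein–Uhlenbeck processes for a unit of time give $d=2$.

Let $G_t(u)$, $0\le t<1$, be the centred Gaussian field with
$$E\,G_t(u)G_{t'}(v)=-\tfrac12\log\big(1-\min(t,t')\,u\cdot v\big).$$
The power series of the logarithm shows that this is a covariance. The field is continuous in $u$ and has independent increments in $t$. The measures
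$$M_t^\gamma(du)=(1-t)^{\gamma^2/4}e^{\gamma G_t(u)}\sigma(du)$$
form a positive martingale. Their almost sure limit $M^\gamma$ as $t\uparrow1$ is the Gaussian multiplicative chaos with kernel $-\frac12\log(1-u\cdot v)$ [1].

**Theorem 1.** Assume (4), and let $\mu_N^\gamma(du)=Z(u)^\gamma\sigma(du)/EZ^\gamma$.

(a) If $\gamma<2$ and $\gamma^2<2d$, then $\mu_N^\gamma$ converges in law to $M^\gamma$ in the weak topology, and $M^\gamma(U)>0$ almost surely.

(b) If $\gamma\ge2$ or $\gamma^2>2d$, then $\mu_N^\gamma(U)\to0$ in probability.

**Theorem 2.** Assume (4). In probability,
$$\frac1L\min_UX\to-\sqrt{2d},\qquad\frac1L\max_UX\to x_d:=\begin{cases}\sqrt{2d},&d\le2,\\ 1+d/2,&d>2.\end{cases}$$
Moreover, with $\gamma_d=\min(2,\sqrt{2d})$, in probability,
$$\mathcal P_N(\gamma):=\frac1L\log\int_Ue^{\gamma X}d\sigma\to\begin{cases}|\gamma|\sqrt{2d}-d,&\gamma\le-\sqrt{2d},\\ \gamma^2/2,&-\sqrt{2d}\le\gamma\le\gamma_d,\\ \gamma x_d-d,&\gamma\ge\gamma_d.\end{cases}\tag{5}$$

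For $d>2$, the slope in (5) jumps from $2$ to $1+d/2$ at $\gamma=2$, so the freezing transition is of first order. The diagonal bonds in (1) add to $X$ a continuous process whose law does not depend on $N$. Theorem 2 therefore also holds without them, which is the convention of [9].

On the full circle $J\cos\phi+J'\sin\phi$, the kernel equals $-\log|e^{i\phi}-e^{i\phi'}|+\frac12\log2$. For the first term alone and $\gamma^2<2$, the total mass of the chaos has the law of $\mathcal E^{-\gamma^2/2}/\Gamma(1-\gamma^2/2)$, with $\mathcal E$ a standard exponential variable. This is the Fyodorov–Bouchaud formula [3], proved by Remy [4]. The choice of regularisation is immaterial [25]. Theorem 1 with $\gamma=1$ thus gives
$$\frac1{2\pi}\int_0^{2\pi}Z(\phi)\,d\phi\ \xrightarrow{\ \text{law}\ }\ \frac{2^{-1/4}e^{g}}{\sqrt{\pi\mathcal E}},$$
where $g$ is an independent centred Gaussian of variance $\frac12\log2$. A typical $Z(\phi)$ is only $N^{-1/12+o(1)}$, yet the average over the circle converges to a Fréchet variable times a lognormal one.

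### 3.2 Two relations for overlaps

Both of the following are proved in the Appendix. The first is bond chaos for individual samples.

**Proposition 1.** If $\Delta=1-\kappa_{ab}\ge N^{-1/3}$, then
$$N\Delta\langle q_{ab}^2\rangle-1\prec(N\Delta^3)^{-1/30}.$$

For three replicas of one system, put $\Theta=N\langle q_{12}q_{13}q_{23}\rangle$. This is $N^{-2}$ times the trace of the cube of the positive semidefinite matrix $(\langle s_is_j\rangle)$, so $\Theta\ge0$. By Lemma 1(b), $\Theta\prec1$.

**Proposition 2.** Fix $\gamma<2$. Let $w$ be smooth, with $|w^{(j)}(y)|\le\Lambda e^{\gamma y}$ for $0\le j\le6$. With $w$ and $w'$ evaluated at $\log Z_t$, and uniformly in $t$, $w$ and $\Lambda$,
$$Ew-N(1-t)\,E[w\langle q^2\rangle]-t^2E[(2w-w')\Theta]\prec N^{-1/3}\Lambda\,EZ_t^\gamma .\tag{6}$$

The factor $2w-w'$ vanishes for $w=e^{2y}$. This is the origin of the threshold $\gamma=2$ in both theorems.

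### 3.3 Moments of one system

**Lemma 2.** Fix $\gamma<2$ and $\delta\in(0,1/3)$.

(a) $EZ_t^\gamma=(1+O(N^{-c}))(1-t)^{-\gamma(\gamma-1)/4}$, uniformly for $1-t\ge N^{-1/3+\delta}$ and locally uniformly in $\gamma$.

(b) $Ee^{\gamma X}=e^{\gamma^2L/2+o(L)}$.

(c) For fixed $x>2$, $P(X\ge xL)=e^{-(2x-2)L+o(L)}$.

*Proof.* Itô's formula gives
$$\frac d{dt}\log EZ_t^\gamma=\frac{\gamma(\gamma-1)}4\chi(t),\qquad\chi(t)=\frac{N\,E[Z_t^\gamma\langle q^2\rangle]}{EZ_t^\gamma}.$$
Apply Proposition 1 to two identical systems and use (2). This gives $(1-t)\chi(t)=1+O(N^{-c})$ in the range of (a), and (a) follows.

For all $t\le1$, Eq. (6) with $w=e^{\gamma y}$ and $\Theta\ge0$ gives $(1-t)\chi(t)\le1+o(1)$. Lemma 1(b) and (2) give $\chi(t)\prec N^{1/3}$. Hence $\int_0^1\chi\le(\frac13+o(1))\log N$. The matching lower bound follows from the previous paragraph, since $\delta$ is arbitrary. This proves (b).

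The upper bound in (c) follows from (b) and Markov's inequality as $\gamma\uparrow2$. For the lower bound, put $y_0=(x-\frac12)L$ and $w(y)=e^{2y}\phi(y-y_0)$. Here $\phi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

By (b) and Markov's inequality, $X/L\to\gamma$ in probability under the weight $e^{\gamma X}$. Hence, for $0<\gamma<2$,
$$Ew\ge e^{-L}E[e^{\gamma X};\,0\le X\le2L]=e^{(\gamma^2/2-1)L+o(L)}.$$
Letting $\gamma\uparrow2$ gives $Ew\ge e^{L-o(L)}$.

Now apply (6) with $t=1$ and $\Lambda=Ce^{(2-\gamma)y_0}$. For $\gamma$ close to $2$ the error is $o(1)$, because $N^{-1/3}=e^{-2L}$ and $EZ^\gamma\le e^{L+o(L)}$. Since $2w-w'\le Ce^{2y_0}1_{\{y\ge y_0\}}$, we obtain
$$E[\Theta;\,X\ge xL]\ge e^{L-2y_0-o(L)}=e^{-(2x-2)L-o(L)}.$$
Hölder's inequality and $\Theta\prec1$ complete the proof. ∎

### 3.4 Moments of several systems

Joint moments need a truncation. For example, three critical systems with mutual covariance $\kappa$ have $EZ_aZ_bZ_c\ge4^{-N}e^{3N\kappa/2}$, which is exponentially large for $\kappa$ near $1$. We set
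$$\hat Z_a=\min(Z_a,N^K).$$
For $\gamma<2$, Lemma 1(a) gives $E|\hat Z_a^\gamma-Z_a^\gamma|\le(N+1)N^{-(2-\gamma)K}$. For large $K$, therefore,
$$E|\hat Z_a^\gamma-Z_a^\gamma|\le N^{-1}EZ_a^\gamma.\tag{7}$$

**Proposition 3.** Fix $\delta\in(0,1/3)$ and the number of systems. Suppose that $1-\kappa_{ab}\ge N^{-1/3+\delta}$ for $a\ne b$, and that each system is of one of two kinds:

- $\kappa_{aa}=1$ and $\gamma_a<2$. Put $z_a=EZ^{\gamma_a}$.
- $1-\kappa_{aa}\ge N^{-1/3+\delta}$ and $\gamma_a\in\mathbb R$. Put $z_a=(1-\kappa_{aa})^{-\gamma_a(\gamma_a-1)/4}$.

Let the exponents vary in compact subsets of these ranges. Then, for every sufficiently large fixed $K$, uniformly in $\kappa$ and the exponents,
$$E\prod_a\hat Z_a^{\gamma_a}=(1+O(N^{-c}))\prod_az_a\prod_{a<b}(1-\kappa_{ab})^{-\gamma_a\gamma_b/2}.\tag{8}$$

*Proof.* Splitting a system of the second kind into identical copies whose exponents add up to $\gamma_a$ changes neither side of (8). We may therefore assume that all $\gamma_a<2$.

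Multiply the off-diagonal entries of $\kappa$ by $\lambda\in[0,1]$. This preserves positive semidefiniteness and the hypotheses. Put $\Pi=\prod_a\hat Z_a^{\gamma_a}$ and $\varphi(\lambda)=\log E\Pi$. Gaussian interpolation gives
$$\frac d{d\lambda}E\Pi=\frac N2\sum_{a<b}\kappa_{ab}\gamma_a\gamma_b\,E\big[\Pi\langle q_{ab}^2\rangle;\ Z_a,Z_b<N^K\big].$$
Each factor of $\Pi$ is differentiated at most once, so the corner of the truncation is handled by smoothing.

Every real moment of $\hat Z_a$ is polynomially bounded, so (2) applies to $\Pi$. By Proposition 1,
$$\varphi'(\lambda)=\sum_{a<b}\frac{\gamma_a\gamma_b\kappa_{ab}}{2(1-\lambda\kappa_{ab})}\big(p_{ab}(\lambda)+O(N^{-c})\big),\tag{9}$$
where $p_{ab}(\lambda)$ is the probability of $\{Z_a,Z_b<N^K\}$ under the weight $\Pi$.

At $\lambda=0$ the systems are independent. Also $\int_0^1|\kappa_{ab}|(1-\lambda\kappa_{ab})^{-1}d\lambda\le\log N$. Using only $0\le p_{ab}\le1$, together with (7) and Lemma 1(a), we get
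$$|\varphi(\lambda)|\le C_0\log N\qquad\text{for }N\ge N_0(K),$$
where $C_0$ does not depend on $K$. The same bound holds when one exponent is increased by a small fixed $\eta>0$.

By Markov's inequality, the weighted probability of $\{Z_a\ge N^K\}$ is then at most $N^{2C_0-\eta K}$. For large $K$ this gives $p_{ab}=1+O(N^{-1})$. Integrate (9), and evaluate $\varphi(0)$ by (7) and Lemma 2(a). ∎

## 4. Calculation of the limits

### 4.1 Multiplicative chaos

We prove Theorem 1(a), and may assume $\gamma\ne0$. Extend the bonds to processes $J_{ij}(t,u)$ with covariance $\min(t,t')\,u\cdot v$. Put $\alpha=\gamma^2/2$, and choose $b$ and $\delta>0$ with
$$\alpha<b<(1-\delta)d .$$
Let $n=\lfloor(1-\delta)L\rfloor$ and $t_k=1-e^{-2k}$. Define
$$D_k(u)=\hat Z_{t_k}(u)^\gamma e^{-\gamma(\gamma-1)k/2}\quad(1\le k\le n),\qquad D_*(u)=\frac{\hat Z(u)^\gamma}{EZ^\gamma}.$$
We regard $*$ as larger than every integer and put $t_*=1$.

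A pair $(u,v)$ has *level* $k$ if $e^{-2k-2}<1-u\cdot v\le e^{-2k}$. By (4), the pairs of level at least $k$ have $\sigma\otimes\sigma$-measure at most $Ce^{-dk}$. Since $e^{-2n}\ge N^{-(1-\delta)/3}$, Proposition 3 covers all times $t_k$ with $k\le n$ and all critical pairs of level below $n$.

We will fix integers $1\le k_0<\ell$, then take $K$ large, and then let $N\to\infty$. The constants below come from the main term of (8), so they do not depend on $\ell$ or $K$.

*Moment estimates.* By (8), $ED_i(u)=1+o(1)$. If $\min(i,j)\le n$, or if the pair has level below $n$, then
$$ED_i(u)D_j(v)=(1+o(1))(1-t_{\min(i,j)}\,u\cdot v)^{-\alpha}.\tag{10}$$

Choose $\theta>0$ with $c_0:=\theta(b-(1+\theta)\alpha)>0$. For $k\le\min(i,n)$, Eq. (8) gives $ED_i(u)D_k(u)^\theta=(1+o(1))e^{\theta(1+\theta)\alpha k}$. Hence
$$E[D_i(u);\,D_k(u)>e^{bk}]\le2e^{-c_0k}.\tag{11}$$
If $\theta$ is also so small that $(1+\theta)\gamma<2$, Lemma 2(b) gives $ED_*^{1+\theta}=e^{\theta(1+\theta)\alpha L+o(L)}$. Hence
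$$E[D_*(u);\,D_*(u)>e^{bL}]=o(1).\tag{12}$$
If $(u,v)$ has level below $k_0$, Eq. (8) shows that (11) and (12) still hold with an extra factor $D_j(v)$ in the expectation, at the cost of a constant depending on $k_0$.

Finally, let $(u,v)$ have level $k$, with $1\le k<\min(i,n)$. Then
$$E\frac{D_i(u)D_i(v)}{D_k(u)}=(1+o(1))\,e^{2\alpha k}\left(\frac{(1-t_k)(1-t_k\,u\cdot v)}{1-t_i\,u\cdot v}\right)^{\alpha}\le C.$$
It follows that
$$E[D_i(u)D_i(v);\,D_k(u)\le e^{bk}]\le Ce^{bk}.\tag{13}$$

*Removing the small scales.* For $j\le n$, let
$$A_j(u)=\{D_k(u)\le e^{bk}\text{ for }k_0\le k\le j\},\qquad A_*(u)=A_n(u)\cap\{D_*(u)\le e^{bL}\}.$$
For $i\in\{\ell,*\}$, put $\tilde D_i=D_i1_{A_i}$. By (11) and (12),
$$E(D_i-\tilde D_i)\le Ce^{-c_0k_0}+o(1).\tag{14}$$
Fix a continuous $f:U\to[0,1]$, and write $E\big(\int f(\tilde D_*-\tilde D_\ell)\,d\sigma\big)^2$ as an integral over pairs.

For pairs of level at least $k_0$, discard the negative cross terms. In the term $E\tilde D_i(u)\tilde D_i(v)$, use (13) at levels below $\min(i,n)$. At higher levels, use $\tilde D_\ell\le e^{b\ell}$ or $\tilde D_*\le e^{bL}$. These pairs contribute at most
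$$C\sum_{k\ge k_0}e^{(b-d)k}+Ce^{bL-dn}\le Ce^{(b-d)k_0}+o(1).$$

Now fix a pair of level below $k_0$, and let $i,j\in\{\ell,*\}$. Under the weight $D_i(u)D_j(v)$, consider the vector
$$\big(\log D_k(u),\log D_k(v)\big)_{k_0\le k\le\ell}.$$
By (8), its Laplace transform converges near the origin to that of a Gaussian vector with nondegenerate marginals. The limit does not depend on $i$ or $j$, because $\min(t_k,t_i)=\min(t_k,t_j)=t_k$.

The weighted probability of $A_\ell(u)\cap A_\ell(v)$ therefore has the same limit $\pi_\ell(u,v)$ in all four cases. The remaining constraints in $A_*$ are controlled by (11) and (12) with the extra factor. Thus
$$E\tilde D_i(u)\tilde D_j(v)=\pi_\ell(u,v)(1-t_{\min(i,j)}\,u\cdot v)^{-\alpha}+O_{k_0}(e^{-c_0\ell})+o(1).$$
The four terms are uniformly bounded by (10), and their signed sum vanishes when $N\to\infty$ and then $\ell\to\infty$.

Combine the two ranges of pairs with (7) and (14), and let $k_0\to\infty$. This gives
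$$\lim_{\ell\to\infty}\limsup_{N\to\infty}E\Big|\mu_N^\gamma(f)-\int fD_\ell\,d\sigma\Big|=0.\tag{15}$$

*Identifying the limit.* For fixed $\ell$, Eq. (8) shows that the finite-dimensional laws of $D_\ell$ converge to those of the density of $M^\gamma_{t_\ell}$. By (10), uniformly in $u$ and $v$,
$$E(D_\ell(u)-D_\ell(v))^2\to2(1-t_\ell)^{-\alpha}-2(1-t_\ell\,u\cdot v)^{-\alpha}.$$
The right side tends to zero with $|u-v|$. Approximation by Riemann sums therefore gives $\int fD_\ell\,d\sigma\to M_{t_\ell}^\gamma(f)$ in law. With (15), $\mu_N^\gamma(f)\to M^\gamma(f)$ in law for every such $f$. This is convergence in law of the measures.

For each $\ell$, the variables $\int D_\ell\,d\sigma$ are bounded in $L^2$. So (15) makes $\mu_N^\gamma(U)$ uniformly integrable, and $EM^\gamma(U)=1$. Since each $G_t$ is bounded on $U$, the event $\{M^\gamma(U)>0\}$ is a tail event of the independent increments $G_{t_{k+1}}-G_{t_k}$. It therefore has probability one. ∎

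### 4.2 The minimum, and the maximum up to dimension two

We first bound increments by the Maurey–Pisier rotation argument [26]. Join two nearby points $u,v$ by a great circle of unit speed, extending the bonds linearly to their span. At each point of the circle, the bonds and their derivatives are independent standard Gaussian arrays. Given the bonds, the derivative of $\log Z$ is a centred Gaussian of variance $\frac N2\langle q^2\rangle$. By (I),
$$\|X(u)-X(v)\|_p\le C_p\,e^L|u-v|.$$

By (4), $U$ has $\rho$-nets with at most $C\rho^{-d}$ points. Chaining over dyadic nets gives, for $p>\max(1,2d)$ and small $\rho$,
$$\Big\|\sup_{|u-v|\le\rho}|X(u)-X(v)|\Big\|_p\le C_p\,e^L\rho^{1-2d/p}.$$
Take $p$ large. For each $\varepsilon>0$, with probability at least $1-N^{-1}$,
$$|X(u)-X(v)|\le1\quad\text{whenever }|u-v|\le e^{-(1+\varepsilon)L}.\tag{16}$$
A union bound over a net and Lemma 2(b) now give, for $\gamma<2$,
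$$P\big(\max_U\gamma X>yL\big)\le e^{((1+\varepsilon)d+\gamma^2/2-y+o(1))L}+N^{-1}.\tag{17}$$
The infimum of $d/|\gamma|+|\gamma|/2$ is $\sqrt{2d}$ over $\gamma<0$, and $x_d$ over $0<\gamma<2$. Hence, in probability,
$$\min_UX\ge-(\sqrt{2d}+o(1))L,\qquad\max_UX\le(x_d+o(1))L.$$

Conversely, Theorem 1(a) and Lemma 2(b) show that $\mathcal P_N(\gamma)\to\gamma^2/2$ for $-\sqrt{2d}<\gamma<\gamma_d$. Every difference quotient of $\mathcal P_N$ lies between $\min X/L$ and $\max X/L$. Taking quotients near the two ends of this interval gives
$$\min_UX\le-(\sqrt{2d}-o(1))L,\qquad\max_UX\ge(\gamma_d-o(1))L.$$
This determines the minimum for all $d$ and the maximum for $d\le2$.

### 4.3 The maximum above dimension two

Let $d>2$ and $2<x<1+d/2$, and put $I=2x-2\in(2,d)$. We use the notation of Sec. 4.1, with $I<b<(1-\delta)d$ and $0<\gamma<2$. Since $b>2>\alpha$, the constant $c_0$ in (11) can be chosen independently of $\gamma$.

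Fix a small $\eta>0$, and put $k_0=\lceil\eta L\rceil$ and $\varepsilon=\eta\min(1,c_0/2)$. Choose $\gamma$ so close to $2$ that $\gamma x-\alpha>I-\varepsilon$. For large $K$, Lemma 2(b) gives
$$1_{\{X(u)\ge xL\}}\le e^{-(I-\varepsilon)L}D_*(u).\tag{18}$$

Let $S$ be the $\sigma$-measure of the set of $u$ for which $X(u)\ge xL$ and $A_n(u)$ occurs. By (18) and (11),
$$P\big(X(u)\ge xL,\ A_n(u)^c\big)\le Ce^{-(I+c_0\eta/2)L}.$$
Lemma 2(c) therefore gives $ES=e^{-IL+o(L)}$.

For the second moment, use (18) with (10) at levels below $k_0$, and (18) with (13) at levels from $k_0$ to $n-1$. At higher levels, drop the event at $v$. This gives
$$ES^2\le Ce^{-2(I-\varepsilon)L}\Big(e^{4k_0}+\sum_{k\ge k_0}e^{(b-d)k}\Big)+Ce^{-dn}ES\le e^{(6\eta+o(1))L}(ES)^2 .$$
Since $P(S>0)\ge(ES)^2/ES^2$ and $\eta$ is arbitrary,
$$P\big(\max_UX>xL\big)\ge e^{-o(L)}\qquad\text{for every }x<x_d.\tag{19}$$

Convexity raises this probability to $1-o(1)$. The maximum of $X$ over a finite set is a convex function of the bonds, so by (II) the function
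$$\psi(y)=\Phi^{-1}\big(P(\max_UX\le yL)\big)$$
is concave. By (19), $\psi(x)\le o(\sqrt L)$. By (17), $\psi(y)\ge\sqrt L$ for some fixed $y>x$. Concavity forces $\psi(x')\to-\infty$ for every $x'<x$. Hence $\max_UX/L\to x_d$ in probability.

### 4.4 The frozen range

Let $\gamma\ge\gamma_d$. Integrating over a ball around the maximiser, with (4) and (16), gives $\mathcal P_N(\gamma)\ge\gamma x_d-d-o(1)$ in probability. In the other direction, for $0<\gamma'<\gamma_d$,
$$\mathcal P_N(\gamma)\le\mathcal P_N(\gamma')+(\gamma-\gamma')\max_UX/L .$$
Let $\gamma'\uparrow\gamma_d$ and use $\gamma_d^2/2-\gamma_dx_d=-d$. The range $\gamma\le-\sqrt{2d}$ is treated in the same way with the minimiser. This completes the proof of Theorem 2.

For Theorem 1(b), write $\mu_N^\gamma(U)=e^{L\mathcal P_N(\gamma)}/Ee^{\gamma X}$. There are three cases.

- If $\gamma<2$ and $\gamma^2>2d$, the limit in (5) is smaller than $\gamma^2/2$, and Lemma 2(b) applies.
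- If $\gamma>2$, Lemma 2(c) with large $x$ shows that $Ee^{\gamma X}$ grows faster than every power of $N$.
- If $\gamma=2$, the limit in (5) is at most $2$. With $g$ a standard Gaussian, $EZ^2=E\cosh^N(g/\sqrt N)\ge Ee^{g^2/2-g^4/(12N)}=cN^{1/4}$. Hence $Ee^{2X}\ge ce^{5L/2}$.

In each case the ratio tends to zero in probability. ∎

## 5. Conclusion

At the critical temperature, the interpolation of [9] carries a logarithmically correlated free energy, and the partition function along it converges to Gaussian multiplicative chaos. Joint moments follow the Gaussian pattern for exponents below $2$, while the maximum of a Gaussian field in dimension $d$ is governed by the exponent $\sqrt{2d}$. The two meet at $d=2$, which is where the formula for the maximum changes.

We have determined the extremes to leading order only. Their corrections, and the measures at $\gamma^2=2d$ with $\gamma<2$, are not treated here.

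## Appendix. Evaluation of the cavity expansions

### A.1 The last spin

Following [19, Ch. 1], multiply the bonds $J_{iN}$ and $J_{Ni}$, $i<N$, by $\sqrt r$, where $0\le r\le1$. Keep the partition functions normalised to mean one. Write $E_r$ for the disorder average and $\nu_r=E_r\langle\cdot\rangle$. For replicas $l$ and $l'$, put
$$q^-_{ll'}=\frac1N\sum_{i<N}s_i^ls_i^{l'},\qquad\tau_{ll'}=s_N^ls_N^{l'}q^-_{ll'} .$$
If the replicas belong to systems $a$ and $b$, the covariance of their energies has $r$-derivative $\kappa_{ab}\tau_{ll'}$.

Let $f$ be a function of $k$ replicas of one system of variance $t$, and let $w$ be evaluated at the logarithm of the interpolated partition function. Gaussian integration by parts gives
$$\begin{aligned}\frac d{dr}E_r\,w\langle f\rangle=t\,E_r\Big\langle f\Big[&w\sum_{l<l'\le k}\tau_{ll'}+(w'-kw)\sum_{l\le k}\tau_{l,k+1}\\&+\tfrac12\big(w''-(2k+1)w'+k(k+1)w\big)\tau_{k+1,k+2}\Big]\Big\rangle.\end{aligned}\tag{A1}$$
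The coefficients of the last two terms come from the first two derivatives of $z^{-k}w(\log z)$.

For two systems and $w=1$, the same computation gives
$$\frac d{dr}\nu_r(f)=\sum_{l<l'}c_{ll'}\,\nu_r(f\tau_{ll'}).\tag{A2}$$
The sum runs over the $k$ original replicas and two new replicas of each system, and $|c_{ll'}|\le C_k$. For two original replicas, $c_{ll'}$ is the covariance of their systems.

Since $|\tau_{ll'}|\le1$, Gronwall's inequality shows that $\nu_r(f)$ for $f\ge0$, and the moments $E_rZ_t^\gamma$, change by bounded factors as $r$ varies. The overlap bounds of Lemma 1 therefore hold uniformly in $r$, for $q$, $q^-$ and $\tau$ alike. So does (2) with $\Pi=Z_t^\gamma$.

At $r=0$, the last spins are independent uniform signs, independent of all other spins. A product of $\tau$'s times a function of the other spins then averages to zero, unless each replica index occurs an even number of times in the product.

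### A.2 Proof of Proposition 1

Put $h=N^{-1/3}$, $y=(N\Delta)^{-1/2}\le h$ and $\zeta=(y/h)^{1/5}=(N\Delta^3)^{-1/30}$. Overlaps between the two systems are $\prec y$, and all overlaps are $\prec h$. Since $h\le\Delta\le2$,
$$N\Delta y^2=1,\qquad Nyh^2=\zeta^5,\qquad h+y+\Delta y+Ny^2h\le C\zeta^5.\tag{A3}$$

Fix an even $p\ge6$. Take $p$ pairs of replicas, each with one replica from either system. Write $q_j$, $q_j^-$ and $\tau_j$ for the quantities belonging to pair $j$. Then
$$f_j:=N\Delta q_j^2-1=g_j+2\Delta\tau_j,\qquad g_j:=N\Delta(q_j^-)^2+\Delta/N-1 .$$
The $g_j$ do not involve the last spins, and $g_j\prec1$. Define
$$m=\zeta+\sup_r\big(E_r\langle g_1\rangle^p\big)^{1/p}.$$
Then $m\prec1$ and $\Delta y\le Cm$.

We use the following counting rule. Let $S$ be a set of pairs, and let $Y\prec\xi$ be a function of replicas that involves at most $k$ of the pairs in $S$. If $|S|-k<p$, then
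$$\nu_r\Big(Y\prod_{j\in S}g_j\Big)\prec\xi\,m^{|S|-k}.\tag{A4}$$
To see this, let $|S|-k$ of the uninvolved pairs factor out of the thermal average, each as $\langle g_1\rangle$. Absorb the other $g_j$ into $Y$ and apply Hölder's inequality. If $|S|<k$, use $m\prec1$ instead.

Write $\approx$ for equality up to an error $\prec\zeta^5m^{p-5}$. Let $Q=f_2\cdots f_p$ and $Q^-=g_2\cdots g_p$. Symmetry between the sites gives
$$N\nu_1(q_1^2Q)=\nu_1(Q)+N\nu_1(\tau_1Q).\tag{A5}$$

*Step 1.* Expand $Q-Q^-$ into terms with $k\ge1$ factors $2\Delta\tau_j$ and $p-1-k$ factors $g_j$. The contribution of such a term to $N\nu_r(\tau_1Q)$ vanishes at $r=0$. Differentiation inserts one factor $\tau_{ll'}$, which involves at most two pairs. By (A4), the derivative is
$$\prec Ny(\Delta y)^kh\,m^{p-3-k}\prec h\,m^{p-4}.$$
Hence $N\nu_1(\tau_1Q)\approx N\nu_1(\tau_1Q^-)$.

*Step 2.* Put $F_1(r)=N\nu_r(\tau_1Q^-)$ and $F_2(r)=N\nu_r((q_1^-)^2Q^-)$. By (A2) and parity,
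$$F_1(0)=0,\qquad F_1'(0)=\kappa_{ab}F_2(0).$$
By (A4), $F_1''\prec Nyh^2m^{p-5}$ and $F_2'\prec Ny^2h\,m^{p-3}$. With (A3), this gives $F_1(1)\approx\kappa_{ab}F_2(1)$.

*Step 3.* We have $N(q_1^2-(q_1^-)^2)\prec y$ and $Nq_1^2\prec\Delta^{-1}$. Expanding $Q-Q^-$ again and using (A4),
$$F_2(1)-N\nu_1(q_1^2Q)\prec y\,m^{p-2}.$$

Insert the three steps into (A5). The result is $N\Delta\,\nu_1(q_1^2Q)\approx\nu_1(Q)$, that is,
$$E\langle f_1\rangle^p=\nu_1(f_1\cdots f_p)\approx0.\tag{A6}$$
By (A4), replacing all $f_j$ by $g_j$ costs $\prec\Delta y\,m^{p-1}$, and $\frac d{dr}\nu_r(g_1\cdots g_p)\prec h\,m^{p-2}$. So $E_r\langle g_1\rangle^p\approx0$ uniformly in $r$.

It follows that $m^p\prec\zeta^5m^{p-5}$, which means $m\prec\zeta$. Now (A6) gives $E\langle f_1\rangle^p\prec\zeta^p$ for every even $p\ge6$. ∎

### A.3 Proof of Proposition 2

Here $\approx$ means equality up to an error $\prec N^{-4/3}\Lambda EZ_t^\gamma$. By Sec. A.1, any average of four overlaps weighted by some $w^{(j)}$, $j\le6$, is $\approx0$. Put
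$$F_1(r)=E_r\,w\langle\tau_{12}\rangle,\qquad F_2(r)=E_r\,w\langle(q_{12}^-)^2\rangle,\qquad F_3(r)=E_r\,(w'-2w)\langle q_{12}^-q_{13}^-q_{23}^-\rangle .$$
Symmetry between the sites gives $E[w\langle q^2\rangle]=N^{-1}Ew+F_1(1)$.

At $r=0$, the only surviving product of two $\tau$'s that contains $\tau_{12}$ is $\tau_{12}^2$. The only surviving products of three are triangles. Eq. (A1) therefore gives
$$F_1(0)=0,\qquad F_1'(0)=tF_2(0),\qquad F_1''(0)=2t^2F_3(0),\qquad F_2'(0)=0.$$
Each term of $F_1'''$, $F_2''$ and $F_3'$ contains four overlaps. Taylor's formula yields
$$F_1(1)\approx tF_2(1)+t^2F_3(1).$$
Since $|q-q^-|=1/N$, replacing $q^-$ by $q$ stays within the error. Hence
$$E[w\langle q^2\rangle]\approx N^{-1}Ew+t\,E[w\langle q^2\rangle]+t^2N^{-1}E[(w'-2w)\Theta].$$
Multiplying by $N$ gives (6). ∎
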